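# A Short Proof of Compressive Two-Dimensional Harmonic Retrieval via a Partition of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chi and Chen proved that atomic norm minimization recovers a mixture of $r$ separated two-dimensional (2-D) sinusoids with random signs from about $r\log r\log n$ of its $n$ regularly spaced samples. We give a short, self-contained proof of their theorem, with the same separation constant and the same range of parameters. The main step constructs nonnegative trigonometric polynomials, one for each frequency, that equal one at their own frequency and sum to at most one. A diagonally dominant Gram matrix reduces this construction to the case of two frequencies, which a Chebyshev polynomial solves. Random sampling is then handled by a golfing scheme that needs only the scalar Bernstein inequality. No linear system is inverted and no numerically computed kernel bound is used. The proof applies to arbitrary complex amplitudes.

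**Index Terms**—atomic norm, continuous-valued frequency recovery, golfing scheme, partition of unity

## I. INTRODUCTION

A radar target, a propagation path in a wireless channel, and a point source in an image each contribute one 2-D complex sinusoid to the measured data. Since measurements are costly, one would like to identify $r$ such sinusoids from few of the $n$ available samples. Compressive sensing achieves this with $\mathcal O(r\log n)$ random samples when the frequencies lie on the DFT grid [1], but physical frequencies seldom do.

For continuous-valued frequencies, Candès and Fernandez-Granda [2] showed that convex optimization succeeds from a complete block of samples under a separation condition. Tang *et al.* [3] obtained a 1-D guarantee from a random subset of the samples, using the atomic norm of [4]. Chi and Chen [5] established the 2-D guarantee. Its proof has two substantial layers: the kernel estimates behind the dual polynomial of [2, Appendix C], and a perturbation analysis showing that this polynomial survives random sampling.

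In this paper, we replace both layers. The deterministic layer becomes an explicit polynomial partition of unity, which yields a dual polynomial for every sign pattern by the triangle inequality. The same partition splits any polynomial into a part concentrated near the frequencies and a part vanishing on them. With this splitting, the random layer reduces to one scalar concentration bound, applied repeatedly.

Section II sets up the problem and discusses earlier work. Section III states the guarantee, and Section IV constructs the partition of unity. Section V concludes, and the remaining proofs are in the Appendices. We write $j=\sqrt{-1}$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and $(\boldsymbol f)_s$ is the $s$th coordinate of $\boldsymbol f$. Distances on $\mathbb T^2$ are wrap-around distances. For a function $F$ on $\mathbb T^2$, we set $\|F\|=\sup|F|$. The degree of a trigonometric polynomial is the larger of its degrees in the two variables.

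## II. PROBLEM FORMULATION AND RELATED WORK

### A. Problem Formulation

Let $J=\{-2M,\dots,2M\}^2$ and $n=|J|=(4M+1)^2$. The atom with frequency $\boldsymbol f\in\mathbb T^2$ is $\boldsymbol c(\boldsymbol f)=n^{-1/2}(e^{j2\pi\boldsymbol k^\top\boldsymbol f})_{\boldsymbol k\in J}$. The signal is

$$\boldsymbol x^\star=\sum_{i=1}^r d_i\,\boldsymbol c(\boldsymbol f_i),\tag{1}$$

with nonzero amplitudes $d_i\in\mathbb C$ and distinct frequencies $\Omega=\{\boldsymbol f_1,\dots,\boldsymbol f_r\}$. Its entries are observed on a set $T\subset J$.

We denote by $\Pi_J$ the space of polynomials $F(\boldsymbol f)=\sum_{\boldsymbol k\in J}\hat F(\boldsymbol k)e^{j2\pi\boldsymbol k^\top\boldsymbol f}$. The subspace $\Pi_T$ consists of those whose coefficients vanish outside $T$.

### B. Conventional Construction of Dual Polynomials

Recovery is usually certified by a polynomial in $\Pi_T$ that interpolates the conjugate signs of the $d_i$ on $\Omega$ and has modulus below one elsewhere. For $T=J$, it is built in [2] from shifts of the squared Fejér kernel and its derivatives by solving a $3r\times3r$ system. Numerical bounds on sums of kernel derivatives then control its Hessian near $\Omega$ and its size away from $\Omega$. The proof in [5] randomizes the kernel and controls the perturbation by the matrix Bernstein, Talagrand and Hoeffding inequalities.

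The later analyses known to us keep this architecture. Valiulahi *et al.* [6] lower the separation for $T=J$ and $M\ge1000$ to $0.84/M$, using another kernel and computer-evaluated bounds. Chen and Xu [7] adapt the construction of [2], [5] to a wideband model.

The closest work on the random layer is that of Poon, Keriven and Peyré [8]. They remove the random sign assumption for a general class of kernels by extending the golfing scheme of Gross [9] and Candès and Plan [10] off the grid. Their argument retains the kernel system and the near and far regions. Its Fejér kernel instance [8, Proposition 4] is stated for a separation that grows like $r^{1/4}$.

### C. Ideas Used in This Paper

Golfing and the use of inexact dual certificates come from [9], [10], and golfing off the grid comes from [8]. Measuring the error with a weight that vanishes quadratically on $\Omega$ follows the stability analysis in [11]. Packing arguments for diagonal dominance are standard [2], [12]. Nonnegative interpolating partitions of unity at special nodes go back to Fejér [13].

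The reduction to pairs uses the fact that a diagonally dominant matrix has factor width at most two [14]. In quantum information, this fact is used to narrow an unknown state down to two candidates without error [15], [16, Proposition 4]. Step 1 of our proof of Proposition 1 is that argument. Step 2 is a polynomial counterpart of the perfect discrimination of two unitaries [17], and building polynomials through Gram matrices was suggested by quantum query algorithms [18]. To our knowledge, the resulting partition of unity for arbitrary separated frequencies, and its use in place of the kernel analysis, are new.

## III. PERFORMANCE GUARANTEE FOR ATOMIC NORM MINIMIZATION

The atomic norm is

$$\|\boldsymbol x\|_{\mathcal A}=\min\Big\{\|\mu\|_1\ \Big|\ \boldsymbol x=\sum_{\boldsymbol f}\mu(\boldsymbol f)\boldsymbol c(\boldsymbol f)\Big\},\tag{2}$$

where $\mu:\mathbb T^2\to\mathbb C$ is finitely supported and $\|\mu\|_1=\sum_{\boldsymbol f}|\mu(\boldsymbol f)|$. The minimum is attained because the set $\{z\boldsymbol c(\boldsymbol f):|z|\le1,\ \boldsymbol f\in\mathbb T^2\}$ spans $\mathbb C^n$ and has a compact convex hull. The recovery program is

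$$\min_{\boldsymbol x}\ \|\boldsymbol x\|_{\mathcal A}\quad\text{subject to}\quad x_{\boldsymbol k}=x^\star_{\boldsymbol k},\quad\boldsymbol k\in T.\tag{3}$$

**Theorem 1.** *Let $M\ge256$ and $0<\delta<1$. Fix a signal (1) whose frequencies satisfy*

$$\|\boldsymbol f_i-\boldsymbol f_l\|_\infty\ge\frac{1.19}{M}\qquad\text{for all }i\ne l,\tag{4}$$

*and let $T$ be a uniformly random subset of $J$ of size $m$. There is a numerical constant $C$ such that, if*

$$m\ge C\,r\log(2r)\log\frac M\delta,\tag{5}$$

*then with probability at least $1-\delta$ the unique solution of (3) is $\boldsymbol x^\star$, and (1) is its only decomposition attaining the atomic norm.*

The proof is given in Appendix B. Theorem 1 contains [5, Theorem 1], which assumes random signs and

$$m\ge C'\max\Big\{\log^2\frac M\delta,\ r\log\frac r\delta\log\frac M\delta\Big\}.$$

Indeed, with $C'=2C$ this condition implies (5), through the first term when $r=1$ and through the second when $r\ge2$. Random signs, real or complex, are covered by conditioning on them. In the complex case [5] allows a different constant in (4), whereas here $1.19$ serves in both cases.

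The proof uses no result of [2], [3], [5] or [8]. Beyond elementary linear algebra and Fourier analysis, it needs only the three textbook facts in Appendix A. The assumptions of Theorem 1 are in force from now on.

## IV. A POLYNOMIAL PARTITION OF UNITY

The following proposition accounts for the separation constant.

**Proposition 1.** *There are trigonometric polynomials $P_1,\dots,P_r$ of degree at most $31M/16$ such that*

$$P_i\ge0,\qquad\sum_iP_i\le1,\qquad P_i(\boldsymbol f_i)=1.\tag{6}$$

Note that (6) forces $P_i(\boldsymbol f_l)=0$ for $l\ne i$. The proof starts from windowed atoms with a diagonally dominant Gram matrix. Appendix C shows that the Hann window provides them.

**Lemma 1.** *Let $W=\lceil3M/2\rceil$. There are weights $a_{\boldsymbol k}$, indexed by the integer vectors with $\|\boldsymbol k\|_\infty<W/2$, such that $\boldsymbol v(\boldsymbol f)=(a_{\boldsymbol k}e^{j2\pi\boldsymbol k^\top\boldsymbol f})_{\boldsymbol k}$ is a unit vector and $G_{li}=\boldsymbol v(\boldsymbol f_l)^*\boldsymbol v(\boldsymbol f_i)$ satisfies*

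$$\sum_{l\ne i}|G_{li}|\le1\qquad\text{for every }i.$$

*Proof of Proposition 1.* *Step 1: reduction to pairs.* We define vectors $\boldsymbol y_1,\dots,\boldsymbol y_r$ whose coordinates are indexed by the subsets $e\subset\{1,\dots,r\}$ of size one or two. For each $i<l$, choose a square root $z_{il}$ of $G_{li}$. Set

$$\boldsymbol y_i(\{i,l\})=z_{il},\qquad\boldsymbol y_l(\{i,l\})=\overline{z_{il}},\qquad\boldsymbol y_i(\{i\})=\Big(1-\sum_{l\ne i}|G_{li}|\Big)^{1/2},$$

and $\boldsymbol y_i(e)=0$ when $i\notin e$. Then $\boldsymbol y_l^*\boldsymbol y_i=G_{li}$ for all $i$ and $l$.

Since the two families have the same Gram matrix, $\boldsymbol v(\boldsymbol f_i)\mapsto\boldsymbol y_i$ defines a linear isometry between their spans. Extend it by zero on the orthogonal complement to a contraction $\boldsymbol U$, and put

$$p_e(\boldsymbol f)=\big|(\boldsymbol U\boldsymbol v(\boldsymbol f))(e)\big|^2.$$

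These are nonnegative trigonometric polynomials of degree at most $W-1\le3M/2$, and

$$\sum_ep_e(\boldsymbol f)\le\|\boldsymbol v(\boldsymbol f)\|_2^2=1,\qquad\sum_{e\ni i}p_e(\boldsymbol f_i)=\|\boldsymbol y_i\|_2^2=1.\tag{7}$$

*Step 2: dividing each pair.* Let $D=\lfloor7M/16\rfloor$, so that $D\ge0.43M$. Given $i<l$, choose a coordinate $s$ in which $\boldsymbol f_i$ and $\boldsymbol f_l$ are at distance $\tau\in[1.19/M,\,1/2]$. Then $\tau\ge1/(2D)$, and hence

$$\lambda:=\frac{\sin^2(\pi/(2D))}{\sin^2(\pi\tau)}\le1.$$

Let $\mathrm{Ch}_D$ be the Chebyshev polynomial defined by $\mathrm{Ch}_D(\cos\phi)=\cos D\phi$, and set

$$\theta_{il}(\boldsymbol f)=\frac12+\frac12\,\mathrm{Ch}_D\Big(1-2\lambda\sin^2\big(\pi(\boldsymbol f-\boldsymbol f_i)_s\big)\Big),\qquad\theta_{li}=1-\theta_{il}.$$

The argument of $\mathrm{Ch}_D$ is a trigonometric polynomial of degree one with values in $[-1,1]$. It equals $1$ at $\boldsymbol f_i$ and $\cos(\pi/D)$ at $\boldsymbol f_l$. Thus $\theta_{il}$ and $\theta_{li}$ have degree at most $D$, take values in $[0,1]$, and satisfy $\theta_{il}(\boldsymbol f_i)=\theta_{li}(\boldsymbol f_l)=1$.

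Now define

$$P_i=p_{\{i\}}+\sum_{l\ne i}\theta_{il}\,p_{\{i,l\}}.$$

Each $P_i$ is nonnegative and has degree at most $3M/2+7M/16=31M/16$. By (7), we have $\sum_iP_i=\sum_ep_e\le1$ and $P_i(\boldsymbol f_i)=1$. $\square$

We spend the remaining degree $M/16$ on localization. Let $N=2\lfloor M/64\rfloor$, an even integer with $M/64\le N\le M/32$. Define Fejér's kernel and its 2-D shifts by

$$K(t)=\Big|\frac1N\sum_{q=0}^{N-1}e^{j2\pi qt}\Big|^2,\qquad K_i(\boldsymbol f)=K\big((\boldsymbol f-\boldsymbol f_i)_1\big)\,K\big((\boldsymbol f-\boldsymbol f_i)_2\big).$$

Let $\sigma_{i0}=1$, and let $\sigma_{is}(\boldsymbol f)=\sin(2\pi N(\boldsymbol f-\boldsymbol f_i)_s)$ for $s=1,2$. Put

$$h=\sum_iP_iK_i,\qquad B_{is}=P_iK_i\sigma_{is}\quad(s=0,1,2).\tag{8}$$

For $F\in\Pi_J$, we glue together first-order approximations of $F$ at the frequencies:

$$\mathcal HF=\sum_{i=1}^r\sum_{s=0}^2\gamma_{is}B_{is},\qquad\gamma_{i0}=F(\boldsymbol f_i),\qquad\gamma_{is}=\frac{\partial_sF(\boldsymbol f_i)}{2\pi N}\quad(s=1,2).\tag{9}$$

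This splits $F$ into a part dominated by $h$ and a part dominated by $1-h$. The proof is an application of Taylor's theorem and appears in Appendix D.

**Proposition 2.** *The $B_{is}$ belong to $\Pi_J$ and satisfy $|B_{is}|\le h\le1$. The function $h$ equals one exactly on $\Omega$. There is a numerical constant $A\ge1$ such that $n\int_{\mathbb T^2}h\le Ar$ and, for every $F\in\Pi_J$,*

$$|\gamma_{is}|\le A\|F\|,\qquad|\mathcal HF|\le A\|F\|\,h,\qquad|F-\mathcal HF|\le A\|F\|\,(1-h).\tag{10}$$

*Remark 1.* The case of complete observations is now immediate. Since $B_{i0}(\boldsymbol f_l)$ is one for $l=i$ and zero otherwise, the polynomial

$$Q_0=\sum_i\frac{\overline{d_i}}{|d_i|}\,B_{i0}\tag{11}$$

interpolates the conjugate signs. Moreover $|Q_0|\le h$, and $h<1$ off $\Omega$. This recovers the certificate of [2, Proposition C.1] at cutoff $2M$, for complex as well as real signs.

## V. CONCLUSIONS

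We have given an elementary proof of the Chi–Chen guarantee that also covers fixed complex amplitudes. The separation condition is used to build a partition of unity, through one row-sum estimate and a two-point Chebyshev construction. The rest of the argument is insensitive to numerical constants. We have not reached the smaller separation that [6] obtains for complete observations, and it would be interesting to know the least separation at which a partition of unity of this kind always exists.

## APPENDIX A
## USEFUL LEMMAS

We use three classical results.

**Lemma 2** (Bernstein's polynomial inequality [19, Ch. X]). *A trigonometric polynomial $F$ of degree at most $D$ on $\mathbb R/\mathbb Z$ satisfies $\sup|F'|\le2\pi D\sup|F|$. In particular, $\|\partial_sF\|\le4\pi M\|F\|$ for $F\in\Pi_J$ and $s=1,2$.*

**Lemma 3** (Scalar Bernstein inequality [20, Ch. 7]). *Let $Y_1,\dots,Y_b$ be independent real random variables with mean zero, $|Y_q|\le L$ and $\mathbb EY_q^2\le V$. Then for $u>0$,*

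$$\Pr\Big(\Big|\frac1b\sum_qY_q\Big|>u\Big)\le2\exp\Big(-\frac{bu^2}{2V+2Lu/3}\Big).$$

**Lemma 4** (Poisson summation [21, Ch. VII]). *Let $w$ be continuous and compactly supported on $\mathbb R$, and suppose that $g(x)=\int w(\xi)e^{j2\pi\xi x}d\xi$ is $\mathcal O(|x|^{-2})$ at infinity. Then for $W>0$ and $t\in\mathbb R$,*

$$\frac1W\sum_{k\in\mathbb Z}w(k/W)e^{j2\pi kt}=\sum_{p\in\mathbb Z}g\big(W(t+p)\big).$$

## APPENDIX B
## PROOF OF THEOREM 1

We first show that it suffices to approximate $Q_0$ and the $B_{is}$ by elements of $\Pi_T$. We then bound the error made by one batch of samples, and iterate over about $\log r$ batches to obtain the approximations.

### A. Optimality Conditions

Let $\mathcal R$ consist of $Q_0$ and the $3r$ polynomials $B_{is}$. Every $R\in\mathcal R$ lies in $\Pi_J$ and satisfies $|R|\le h$.

**Lemma 5.** *The conclusion of Theorem 1 holds for a given $T$ if every $R\in\mathcal R$ can be written as $R=Q+Z+\sum_{i,s}\eta_{is}B_{is}$, where*

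$$Q\in\Pi_T,\qquad|Z|\le\frac{1-h}4,\qquad\sum_{i,s}|\eta_{is}|\le\frac14.\tag{12}$$

*Proof.* Let $\boldsymbol x$ be feasible for (3) with $\|\boldsymbol x\|_{\mathcal A}\le\|\boldsymbol x^\star\|_{\mathcal A}$, and let $\mu$ attain (2) for $\boldsymbol x$. Let $\mu^\star$ be the decomposition (1), so that $\|\mu\|_1\le\|\mu^\star\|_1$. It suffices to show that $\nu=\mu-\mu^\star$ is zero.

Write $\langle F,\nu\rangle=\sum_{\boldsymbol f}F(\boldsymbol f)\nu(\boldsymbol f)$. Feasibility gives $\langle Q,\nu\rangle=0$ for all $Q\in\Pi_T$. Set

$$\alpha=\sum_{\boldsymbol f}(1-h(\boldsymbol f))\,|\nu(\boldsymbol f)|,\qquad\beta=\max_{R\in\mathcal R}|\langle R,\nu\rangle|.$$

By (12), we have $\beta\le\alpha/4+\beta/4$, that is, $\beta\le\alpha/3$.

Since $h=1$ on $\Omega$ and $\nu=\mu$ elsewhere, $\sum_{\boldsymbol f}h(\boldsymbol f)|\mu(\boldsymbol f)|=\|\mu\|_1-\alpha$. Using $|Q_0|\le h$, we obtain

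$$\|\mu\|_1\le\|\mu^\star\|_1=\langle Q_0,\mu^\star\rangle\le|\langle Q_0,\mu\rangle|+\beta\le\|\mu\|_1-\alpha+\frac\alpha3.$$

Hence $\alpha=\beta=0$. As $h<1$ off $\Omega$, the function $\nu$ is supported on $\Omega$. There $\nu(\boldsymbol f_i)=\langle B_{i0},\nu\rangle=0$. $\square$

### B. One Batch of Samples

Draw $m$ indices independently and uniformly from $J$. If some coincide, add uniformly chosen new indices until there are $m$ distinct ones. The law of the resulting set is invariant under permutations of $J$, so we may take this set to be $T$.

From the independent draws, form $\ell=\lceil\log_5(12r)\rceil$ disjoint batches of size $b=\lfloor m/\ell\rfloor$. A batch $\boldsymbol k_1,\dots,\boldsymbol k_b$ defines a linear operator $\mathcal S:\Pi_J\to\Pi_T$ by

$$\mathcal SR(\boldsymbol f)=\frac nb\sum_{q=1}^b\hat R(\boldsymbol k_q)e^{j2\pi\boldsymbol k_q^\top\boldsymbol f}.$$

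Let $\mathcal S_1,\dots,\mathcal S_\ell$ be the independent operators so obtained. The next lemma, proved in Appendix E, is our only concentration estimate.

**Lemma 6.** *Fix $R\in\Pi_J$ with $|R|\le h$, and let $0<\epsilon\le1$. Then*

$$\Pr\big(\|R-\mathcal SR\|>\epsilon\big)\le M^4\exp\Big(-\frac{b\epsilon^2}{48Ar}\Big).$$

### C. Construction of Dual Polynomials

Given $R\in\mathcal R$, set $R_0=R$ and define

$$E_t=R_{t-1}-\mathcal S_tR_{t-1},\qquad R_t=\mathcal HE_t,\qquad t=1,\dots,\ell.$$

Summing over $t$ gives

$$R=\underbrace{\sum_{t=1}^\ell\mathcal S_tR_{t-1}}_{Q}+\underbrace{\sum_{t=1}^\ell(E_t-\mathcal HE_t)}_{Z}+\mathcal HE_\ell,$$

and $Q\in\Pi_T$. Suppose that

$$A\|E_t\|\le5^{-t},\qquad t=1,\dots,\ell.\tag{13}$$

Then (10) gives $|Z|\le\sum_t5^{-t}(1-h)\le(1-h)/4$. It also shows that the moduli of the $3r$ coefficients of $\mathcal HE_\ell$ sum to at most $3r\,5^{-\ell}\le1/4$. Thus (13) implies (12).

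### D. Verification of (13)

Fix $R$ and $t$. Condition on the first $t-1$ batches, and suppose that (13) holds at all earlier steps. Then $R_{t-1}$ is a fixed element of $\Pi_J$ with $|R_{t-1}|\le5^{1-t}h$. This bound follows from $|R|\le h$ when $t=1$, and from (10) otherwise.

Apply Lemma 6 to $5^{t-1}R_{t-1}$ with $\epsilon=1/(5A)$. It shows that (13) fails for the first time at step $t$ with probability at most $M^4\exp(-b/(1200A^3r))$.

By (4), each of the $M^2$ cells of side $1/M$ in $\mathbb T^2$ contains at most one frequency, so $r\le M^2$. Since $\ell\le2r$, the number of pairs $(R,t)$ is at most $(3r+1)\ell\le8r^2\le M^5$. Therefore (13) holds for all $R\in\mathcal R$, except with probability at most

$$M^9\exp\Big(-\frac b{1200A^3r}\Big).$$

Finally, $\ell\le4\log(2r)$, so for large $C$ condition (5) gives $b\ge(C/8)\,r\log(M/\delta)$. The failure probability is then at most $\delta$ once $C$ is a large enough numerical constant. Lemma 5 completes the proof of Theorem 1. $\square$

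## APPENDIX C
## PROOF OF LEMMA 1

*Proof.* Let $w(\xi)=1+\cos2\pi\xi$ for $|\xi|\le1/2$, and $w(\xi)=0$ otherwise. Its transform is

$$g(x)=\int w(\xi)e^{j2\pi\xi x}d\xi=\frac{\sin\pi x}{\pi x(1-x^2)},$$

and $|g|\le g(0)=1$ because $w\ge0$. Take $a_{\boldsymbol k}=W^{-1}\sqrt{w(k_1/W)w(k_2/W)}$, and write $g(\boldsymbol u)=g(u_1)g(u_2)$ for $\boldsymbol u\in\mathbb R^2$. Lemma 4 gives

$$\boldsymbol v(\boldsymbol f')^*\boldsymbol v(\boldsymbol f)=\sum_{\boldsymbol p\in\mathbb Z^2}g\big(W(\boldsymbol f-\boldsymbol f'+\boldsymbol p)\big).$$

Since $g$ vanishes at all integers of modulus at least two, $\|\boldsymbol v(\boldsymbol f)\|_2=1$.

Fix $i$, and consider the points $W(\boldsymbol f_i-\boldsymbol f_l+\boldsymbol p)\in\mathbb R^2$ for $1\le l\le r$ and $\boldsymbol p\in\mathbb Z^2$. One of them is the origin, and $\sum_{l\ne i}|G_{li}|$ is at most the sum of $|g|$ over the others. By (4), their mutual $\ell_\infty$ distances are at least $1.5\cdot1.19>7/4$.

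Tile the plane by the closed squares of the lattice $\frac74\mathbb Z^2$. Each square contains at most one of the points, and the four squares at the origin contain only the origin. On each axis, exactly two lattice intervals lie at distance $7q/4$ from zero, for each integer $q\ge0$. On these intervals we have $|g|\le1$ if $q=0$, and

$$|g(x)|\le\frac1{\pi\cdot\frac74q\cdot\frac{33}{16}q^2}\le\frac1{11q^3}\qquad\text{if }q\ge1.$$

Sum the product bounds over all squares except the central four. Since $\sum_{q\ge1}q^{-3}\le5/4$, we obtain

$$\sum_{l\ne i}|G_{li}|\le\Big(2+\frac2{11}\cdot\frac54\Big)^2-4=\frac{465}{484}<1.\qquad\square$$

## APPENDIX D
## PROOF OF PROPOSITION 2

*Proof.* The degree of $B_{is}$ is at most $31M/16+2N\le2M$, and $|B_{is}|\le h$ is clear from (8). We have $0\le K\le K(0)=1$ and $\int_0^1K=1/N$. Hence $h=1$ on $\Omega$, and $n\int h\le nr/N^2\le320^2r$.

Pairing the terms $q$ and $q+N/2$ in the definition of $K$ gives $K(t)\le\cos^2(\pi Nt/2)$, which is at most $1-N^2t^2$ for $|t|\le1/N$. For $1/N\le|t|\le1/2$, summing the geometric series gives $K(t)\le(N\sin\pi t)^{-2}\le1/4$. Since $N\ge M/64$, it follows that

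$$1-K_i(\boldsymbol f)\ge64^{-2}\min\big\{1,\ M^2\|\boldsymbol f-\boldsymbol f_i\|_\infty^2\big\}.\tag{14}$$

In particular, $h\le\max_iK_i<1$ off $\Omega$.

To prove (10), we may assume $\|F\|=1$. Lemma 2 gives $|\gamma_{is}|\le128$. Thus $F_i=\sum_s\gamma_{is}\sigma_{is}$ satisfies $\|F_i\|\le257$, and

$$|\mathcal HF|=\Big|\sum_iP_iK_iF_i\Big|\le257h.$$

The polynomial $F-F_i\in\Pi_J$ has norm at most $258$, and it vanishes at $\boldsymbol f_i$ together with its gradient. By Lemma 2, its second partial derivatives are bounded by $258(4\pi M)^2$. Taylor's theorem and (14) therefore give $|F-F_i|\le A'(1-K_i)$ on all of $\mathbb T^2$, with a numerical constant $A'$. Consequently,

$$
\begin{aligned}
|F-\mathcal HF|&=\Big|(1-h)F+\sum_iP_iK_i(F-F_i)\Big|\\
&\le(1-h)+A'\sum_iP_i(1-K_i)\le(1+A')(1-h),
\end{aligned}
$$

where the last step uses $\sum_iP_i\le1$. Take $A=\max\{320^2,\,1+A'\}$. $\square$

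## APPENDIX E
## PROOF OF LEMMA 6

*Proof.* For fixed $\boldsymbol f$, the value $\mathcal SR(\boldsymbol f)$ is the average of $b$ independent copies of $X=n\hat R(\boldsymbol k)e^{j2\pi\boldsymbol k^\top\boldsymbol f}$, with $\boldsymbol k$ uniform on $J$. We have $\mathbb EX=R(\boldsymbol f)$. Since $|R|\le h\le1$, Proposition 2 and Parseval's identity give

$$|X|\le n\int|R|\le Ar,\qquad\mathbb E|X|^2=n\int|R|^2\le Ar.$$

Put $E=R-\mathcal SR$. Apply Lemma 3 to the real and imaginary parts of $X-\mathbb EX$, with $L=2Ar$, $V=Ar$ and $u=\epsilon/4$. This yields

$$\Pr\big(|E(\boldsymbol f)|>\epsilon/2\big)\le4\exp\Big(-\frac{b\epsilon^2}{48Ar}\Big).$$

Take a union bound over the grid of spacing $1/(26M)$ in $\mathbb T^2$. Since $4(26M)^2\le M^4$, we have $|E|\le\epsilon/2$ on the whole grid, except with the probability stated in the lemma. Every point of $\mathbb T^2$ lies within $1/(52M)$ of a grid point in each coordinate. Lemma 2 then gives

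$$\|E\|\le\frac\epsilon2+\frac{8\pi M}{52M}\|E\|\le\frac\epsilon2+\frac12\|E\|,$$

so $\|E\|\le\epsilon$. $\square$
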